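# How Many Events Does a Predictive Representation Need? A Sharp Threshold for Motion

Claude

*Autonomous unpublished manuscript*

**Fast Feature Field (F³) learns from an event camera by predicting future events, and its features survive heavy sub-sampling of the input. This paper asks how far the sub-sampling can go for any representation. We study scenes that follow a flow with $p$ unknown parameters and also diffuse. A dimensionless number $\beta$, proportional to the squared event count, has the sharp critical value $4\pi p$. Below it, the motion cannot be estimated consistently, and every predictor obtains a vanishing share of the gain available when the motion is known. Above it, the motion can be estimated at the optimal rate and the next frame can be predicted with asymptotically full gain. At the critical value, the attainable accuracy follows the arcsine law and the share tends to one half. In a Gaussian model, we also show that predicting a whole future window forces a representation to retain the motion, whereas predicting one frame does not. A multi-resolution search reaches the threshold after testing polylogarithmically many motions.**

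## 1 Introduction

Hassenstein and Reichardt explained the turning of a beetle by a circuit that multiplies the signals of nearby photoreceptors after a delay [1]. Such coincidences are the main evidence for motion when the signal is weak [2]. This regime matters for event cameras, because a robot with a small computing budget may have to discard most of its events.

Das, Daniilidis and Chaudhari [3] propose that a representation trained to predict future events from past ones captures structure and motion, without access to the camera trajectory. They support this principle with an oracle inequality. They also observe that their features change little when three quarters of the events are dropped.

Two questions remain. How many events are needed before prediction can make use of motion? And when it can, must the representation retain that motion?

**Contributions**

- We find the exact threshold at which motion estimation and efficient prediction become possible. It is the same for a linear-Gaussian model of the kind analyzed in [3] and for sparse unlabelled events.
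- We determine the optimal performance on both tasks throughout the critical window.
- In the Gaussian model, we prove that the predictive principle holds for a future window and fails for a single future frame.
- We give a search that succeeds everywhere above the threshold. For a window of $T$ frames it tests $(\log T)^{O(1)}$ motions, where a grid would test order $T^{p/2}$.

## 2 Results

### 2.1 Scenes, sensors and tasks

The past $e^-$ consists of frames $1,\dots,T$, so $T$ plays the role of $\Delta t$ in [3]. The motion parameter $\theta$ is uniform on $\Theta=[-\frac12,\frac12)^p$. The scene follows the flow and also diffuses, with variance $\sigma^2>0$ per frame and coordinate. Diffusion stands for displacements that the motion model misses. Let $\varphi_\tau$ be the density of $N(0,\sigma^2\tau I_2)$.

**Gaussian model.** Let $p=2$ and $\Omega=(\mathbb Z/N)^2$, with $N\ge4T$ odd. The operator $A_\theta$ multiplies the Fourier mode $k\in(-\pi,\pi)^2$ by $\exp(-ik\cdot\theta-\sigma^2|k|^2/2)$. Set
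$$\xi_{t+1}=A_\theta\xi_t+\zeta_t,\qquad e_t=\xi_t+\nu_t ,$$
where $\xi_1\sim N(0,aI)$, $\zeta_t\sim N(0,a(I-A_\theta A_\theta^\top))$ and $\nu_t\sim N(0,I)$ are independent given $\theta$. This is a stationary, frame-by-frame version of the dynamics in [3]. Put $\lambda=N^2a^2$.

**Event model.** Let $\Omega=[0,N]^2$. At time 0, features form a Poisson process of density $\rho>0$ in the plane. A feature that starts at $w$ is at $w+tV(w/N)\theta+\sigma W_t$ at time $t$, where $W$ is its own Brownian motion. The map $V:\mathbb R^2\to\mathbb R^{2\times p}$ is bounded and Lipschitz, and
$$\sup_{|\delta|=1}\int_{[0,1]^2}\big|\log|V(y)\delta|\big|\,dy<\infty. \tag{1}$$
By the Remez inequality, (1) holds if the columns of $V$ are linearly independent polynomial fields on the unit square. This covers image translation ($p=2$), camera rotation ($p=3$) and affine flow ($p=6$).

In each frame, each feature independently emits an event at its position with probability $r$. Noise events form an independent Poisson process of density $\rho_0r$ per frame. We observe the times and positions of the events in $\Omega$, without labels. Random sub-sampling simply reduces $r$. Put
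$$\mu=(\rho+\rho_0)r,\qquad\kappa=\rho/(\rho+\rho_0)^2,\qquad\lambda=N^2\mu^2\kappa^2 .$$

**The control parameter.** In both models let
$$\beta=\lambda T/\sigma^2 .$$
We let $T\to\infty$ and $\beta\to\beta_\infty\in(0,\infty)$, with $\sigma,p,V,\rho,\rho_0$ fixed. Constants $c,C>0$ depend only on these fixed quantities and $\beta_\infty$, and may change from line to line. Statements about the Gaussian model hold uniformly in $N\ge4T$. Statements about the event model hold for $N\ge N_0(T)$, with $N_0$ sufficiently large.

**Prediction efficiency.** Let $G_s$ be the reduction in squared-error loss, relative to a constant prediction, achieved by the best predictor of frame $T+s$. In the Gaussian model,
$$G_s=\mathbb E\|\mathbb E[e_{T+s}\mid e^-]\|^2 .$$
In the event model, $G_s=\mu^{-1}\mathbb E\|\psi_s-\mu\|^2_{L^2(\Omega)}$, where $\psi_s$ is the conditional intensity of frame $T+s$ given $e^-$.

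Let $G_s^*$ be the same quantity for an oracle that also knows $\theta$. Define
$$\eta_H=\frac{G_1+\dots+G_H}{G_1^*+\dots+G_H^*}\in[0,1].$$
Thus $\eta_1$ concerns the next frame, and $\eta_T$ concerns the future window used in [3].

A *representation* $F$ is any function of $e^-$, possibly randomized. Its efficiency $\eta_H(F)$ is obtained by conditioning on $F$ in the numerator. It is at most $\eta_H$.

### 2.2 Prediction and motion estimation have the same threshold

**Theorem 1.** *In both models the following hold for large $T$.*

*(a) If $\beta_\infty<4\pi p$, every estimator satisfies*
$$\mathbb P(|\hat\theta-\theta|\le\varepsilon)\le C\varepsilon^c\quad\text{for all }\varepsilon\ge T^{-1/2}.$$
*Moreover, $\eta_1\le C/\log T$ and $\eta_T\to0$.*

*(b) If $\beta_\infty>4\pi p$, a sample $\hat\theta$ from the posterior satisfies*
$$\mathbb P(|\hat\theta-\theta|>MT^{-1/2})\le CM^{-c}\quad\text{for all }M\ge1 .$$
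*No estimator has error $o(T^{-1/2})$ in probability. Moreover, $\eta_1\ge1-C/\log T$ and $\eta_T\ge c$.*

The proof is in Sec. S.4. The window contains about $K=\mu T|\Omega|$ events, so the critical count is
$$K_c=\kappa^{-1}\sqrt{4\pi p\,\sigma^2\,T\,|\Omega|}.$$
It grows only as the square root of the sensor area. At this count almost no observed feature is seen twice.

The constant has a simple origin. Two events of one feature, $\tau$ frames apart, determine the velocity to within $\sigma/\sqrt\tau$. In two image dimensions, the pairs with lags between $\tau$ and $4\tau$ supply about $\beta\log2/(4\pi)$ nats of evidence, for any $1\ll\tau\ll T$. They also halve the velocity tolerance, and halving it in $p$ coordinates costs $p\log2$ nats. Evidence and cost balance at $\beta=4\pi p$.

A risk bound up to constant factors, such as Theorem 1 of [3], cannot detect this transition. In the Gaussian model $G_1^*$ has order $\lambda\log T$, a vanishing fraction of the signal energy $a|\Omega|$. Even the zero predictor then has risk within a factor $1+o(1)$ of the oracle's. This is why we compare gains.

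### 2.3 An arcsine law at the threshold

Let $\mathcal A_x$ be the time in $[0,1]$ at which a standard Brownian motion with drift $x$ attains its maximum over that interval.

**Theorem 2.** *In either model, suppose that*
$$\frac{(\beta-4\pi p)\sqrt{\log T}}{8\pi\sqrt p}\to x\in\mathbb R .$$
*Then for every $\alpha\in(0,1)$,*
$$\sup_{\hat\theta}\mathbb P\big(|\hat\theta-\theta|\le T^{-\alpha/2}\big)\to\mathbb P(\mathcal A_x\ge\alpha),\qquad\eta_1\to\mathbb E\mathcal A_x,\qquad\eta_T\to0 .$$
*For $\beta=4\pi p$, the first two limits are $1-\frac2\pi\arcsin\sqrt\alpha$ and $\frac12$.*

The proof is also in Sec. S.4. A window can reveal about $\log_4T$ binary digits of each coordinate of $\theta$. Near the threshold it reveals a random fraction $\mathcal A_x$ of them. The next-frame efficiency is the mean of that fraction.

### 2.4 Predicting a window forces a representation to retain motion

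So far we have described what the events contain. A representation might use the motion to predict and then discard it. Whether this can happen depends on the horizon.

**Theorem 3.** *Consider the Gaussian model with $T$ large.*

*(a) If a representation has $\eta_T(F)\ge\eta>0$, some estimator computed from $F$ alone satisfies*
$$\mathbb P\big(|\hat\theta-\theta|\le C\eta^{-2}T^{-1/2}\big)\ge c\eta^2 .$$

*(b) If $\beta_\infty>8\pi$, there is a representation with $\eta_1(F)\to1$ for which the law of $(\theta,F)$ is within $o(1)$ of a product measure in total variation.*

Sec. S.5 gives the proof. The theorem supports a design choice in F³, which decodes an entire future window from one feature field.

### 2.5 A fast multi-resolution search reaches the threshold

The search in Sec. 4 scores coarse motions with short lags and fine motions with long lags. It always refines its best candidate.

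**Theorem 4.** *In either model, let $\beta_\infty>4\pi p$. With probability $1-O(1/\log T)$, the search evaluates at most $(\log T)^C$ scores and returns $\hat\theta$ with $|\hat\theta-\theta|\le(\log T)^CT^{-1/2}$.*

The proof is in Sec. S.6.

## 3 Discussion and Related Work

**Limits of motion estimation.** Contrast maximization [4] estimates motion by aligning events, and branch and bound can find its global optimum [5]. These methods do not say how many events make that optimum informative. For noisy frames, Aguerrebere et al. [6] identify regimes of alignment accuracy through Cramér–Rao and Ziv–Zakai bounds. Romanov, Bendory and Ordentlich [7] prove a phase transition when each frame has an independent shift. Velocity has also been estimated from unlabelled particle snapshots [8, 9] and from local measurements of stochastic convection-diffusion equations [10]. To our knowledge, no earlier work gives a sharp event count for motion estimation or prediction, or describes its critical window.

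**Trees and log-correlated fields.** The closest mathematical result is due to Arias-Castro, Candès, Helgason and Zeitouni [11]. They show that a path with raised Gaussian mean in a binary tree becomes reliably detectable at mean $\sqrt{2\log2}$. This is the same balance of evidence and entropy as ours. It also gives the critical parameter of Kahane's multiplicative chaos [12].

Following the likelihood along the true path is the spine method [13, 14]. A window of width $(\text{depth})^{-1/2}$ is known for polymers on trees [15]. All-or-nothing transitions occur in other inference problems [16]. Our search is the stack algorithm of sequential decoding [17].

What we add is that the event likelihood has this log-correlated structure, with explicit constants. We also derive the limiting law of the optimal accuracy and connect it to prediction.

**Limitations and future work.** The transition sharpens only as $(\log T)^{-1/2}$, so it will be broad for the 20-frame windows of [3]. We do not quantify $N_0(T)$, and Theorem 3 covers only the Gaussian model. Our scenes are spatially white and have known statistics. Extended edges or a shake shared by all features may change the answer. We use squared error, whereas F³ is trained with a focal loss. Whether a trained network attains the threshold remains open.

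## 4 Materials and Methods

**Multi-resolution likelihoods.** Let $J=\lfloor\log_4T\rfloor$. Put $w_j(\tau)=\exp(-\tau/4^j)$ for $0\le j<J$, and $w_J\equiv1$.

In the Gaussian model, let $\Sigma_{j,\theta}$ be the symmetric matrix whose $(t,t')$ block is $a\,w_j(t-t')A_\theta^{t-t'}$ for $t\ge t'$. It is the covariance of $(\xi_1,\dots,\xi_T)$ when $A_\theta$ is replaced by $w_j(1)A_\theta$. Let $L_j(\theta)$ be the density of $N(0,I+\Sigma_{j,\theta})$ with respect to $Q=N(0,I)$, evaluated at $e^-$. One scalar Kalman filter per frequency computes it.

In the event model, take all pairs of events $(t,u),(t',u')$ with $t<t'$ and $|u'-u|\le\log N$. Let $\mathcal P_N$ be the list of their triples $(y,\tau,z)=(u/N,\,t'-t,\,u'-u)$. Define
$$\chi_{j,\theta}(y,\tau,z)=\kappa\,w_j(\tau)\,\varphi_\tau(z-\tau V(y)\theta),$$
$$L_j(\theta)=\exp\Big(-\frac\lambda\kappa\sum_{\tau=1}^{T}(T-\tau)w_j(\tau)\Big)\prod_{\mathcal P_N}(1+\chi_{j,\theta}). \tag{2}$$

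**The search.** A *cell* of level $j$ is one of the $2^{pj}$ dyadic subcubes of $\Theta$. A cell $B$ of level $j$ with centre $c_B$ has the score
$$S(B)=\log L_j(c_B)-jp\log2 .$$
Maintain a partition of $\Theta$ into cells, initially $\{\Theta\}$. Select the cell with the largest score. If it has level $J$, return its centre. Otherwise replace it by its $2^p$ children and repeat.

## References

1. B. Hassenstein, W. Reichardt, *Z. Naturforsch. B* 11, 513 (1956).
2. M. Potters, W. Bialek, Statistical mechanics and visual signal processing. *J. Phys. I France* 4, 1755 (1994).
3. R. Das, K. Daniilidis, P. Chaudhari, Fast Feature Field (F³): A predictive representation of events. arXiv:2509.25146.
4. G. Gallego, H. Rebecq, D. Scaramuzza, A unifying contrast maximization framework for event cameras. *CVPR* (2018).
5. D. Liu, Á. Parra, T.-J. Chin, Globally optimal contrast maximisation for event-based motion estimation. *CVPR* (2020).
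6. C. Aguerrebere, M. Delbracio, A. Bartesaghi, G. Sapiro, Fundamental limits in multi-image alignment. arXiv:1602.01541.
7. E. Romanov, T. Bendory, O. Ordentlich, Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482.
8. M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola, L. Zdeborová, Inference in particle tracking experiments by passing messages between images. arXiv:0909.4256.
9. Learning near-identity transport from unlabelled particle snapshots. arXiv:2612.34155.
10. C. Strauch, A. Tiepner, Nonparametric velocity estimation in stochastic convection-diffusion equations from multiple local measurements. arXiv:2402.08353.
11. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni, Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 1726 (2008).
12. J.-P. Kahane, Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 105 (1985).
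13. R. Lyons, A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes* (1997).
14. N. Berestycki, An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* 22 (2017).
15. T. Alberts, M. Ortgiese, The near-critical scaling window for directed polymers on disordered trees. *Electron. J. Probab.* 18 (2013).
16. G. Reeves, J. Xu, I. Zadik, The all-or-nothing phenomenon in sparse linear regression. *COLT* (2019).
17. K. Zigangirov, *Probl. Peredachi Inf.* 2, 13 (1966); F. Jelinek, *IBM J. Res. Dev.* 13, 675 (1969).
18. L. Decreusefond, M. Schulte, C. Thäle, Functional Poisson approximation in Kantorovich–Rubinstein distance with applications to U-statistics and stochastic geometry. *Ann. Probab.* 44, 2147 (2016).

# Supplementary Materials

We first reduce the event model to a Poisson process of pairs. We then prove one moment formula for both models and express the prediction gains through the posterior. The theorems follow from these steps.

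Throughout, $\theta'$ is a posterior sample. Given the data, $\theta$ and $\theta'$ are therefore independent and identically distributed. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation given $\theta$.

## S.1 Reduction of events to pairs

Let $\Lambda=\lambda\kappa^{-2}(T-\tau)\,dy\,dz$ on $[0,1]^2\times\{1,\dots,T-1\}\times\mathbb R^2$. In the *pair model* we observe a Poisson process with intensity $(1+\chi_{J,\theta})\Lambda$. Let $Q$ be the Poisson law with intensity $\Lambda$. Define $L_j(\theta)$ by (2), with the product taken over all points. It is the likelihood ratio of the intensity $(1+\chi_{j,\theta})\Lambda$ against $Q$.

**Lemma 5.** *Fix $T$ and $\beta$, and let $N\to\infty$. The event and pair models can be coupled with the same $\theta$ so that, in probability, their posteriors differ by $o(1)$ in total variation and all their scores differ by $o(1)$.*

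*Proof.* Here $r$ and $\mu$ have order $1/N$, and constants may depend on $T$. The density of features that are at $u$ at time $t$ and at $u+z$ at time $t+\tau$ is
$$\rho\int\varphi_t\big(u-w-tV(\tfrac wN)\theta\big)\,\varphi_\tau\big(z-\tau V(\tfrac wN)\theta\big)\,dw=\rho\,\varphi_\tau\big(z-\tau V(\tfrac uN)\theta\big)+O\big(N^{-1}e^{-c|z|^2}\big). \tag{S1}$$
This follows on replacing $V(w/N)$ by $V(u/N)$, since $V$ is bounded and Lipschitz.

Group the observed events by their feature, with each noise event forming its own group. Groups of different sizes form independent Poisson processes. By (S1), single events have intensity $\mu(1+O(1/N))$. Groups of two have intensity $\mu^2\chi_{J,\theta}$, up to an error of total mass $o(1)$. The expected number of larger groups is $O(N^2r^3)=o(1)$.

We now modify the model. Give single events intensity exactly $\mu$, give groups of two intensity $\mu^2\chi_{J,\theta}\mathbf 1\{|z|\le\log N\}$, and delete larger groups. The first change has squared Hellinger cost $O(\mu N^2\cdot N^{-2})=o(1)$. The others have total variation cost $o(1)$. The joint law of $\theta$ and the data therefore changes by $o(1)$ in total variation, and so does the posterior, on average.

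Let $Q_N$ be the Poisson law of events with intensity $\mu$. The modified model has likelihood ratio
$$\tilde L(\theta)=\exp\Big(-\int\chi_{J,\theta}\,d\Lambda+o(1)\Big)\sum_{\mathcal M}\prod_{\mathcal M}\chi_{J,\theta}$$
against $Q_N$. Here $\mathcal M$ ranges over sets of listed pairs with no event in common. Under $Q_N$, the expected number of events in two listed pairs is $O(N^2\mu^3\log^4N)=o(1)$. When there is no such event, the sum equals $\prod_{\mathcal P_N}(1+\chi_{J,\theta})$.

We use the following case of [18, Theorem 3.1]. Take a Poisson process with finite intensity measure $\mathsf K$, a symmetric neighbour relation, and a mark that is a symmetric function of each neighbouring pair. Let $\mathsf L$ be the intensity measure of the marks. The total variation distance between the process of marks and a Poisson process with finite intensity $\mathsf M$ is at most
$$d_{\rm TV}(\mathsf L,\mathsf M)+4\int\mathsf K(\text{neighbours of }x)^2\,\mathsf K(dx).$$

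Take $\mathsf M=\Lambda\mathbf 1\{|z|\le\log N\}$. The first term comes from the boundary of $\Omega$, and the whole bound is $O(N^{-1}\log^4N)$. Hence $Q_N$ and $Q$ can be coupled so that $\mathcal P_N$ equals the restricted pair process with probability $1-o(1)$. The sum of $\chi_{j,\theta}$ over the omitted points has mean $o(1)$.

Under this coupling the scores differ by $o(1)$, and $\tilde L(\theta)-L_J(\theta)\to0$, in probability. Both likelihood ratios have mean one, and the law of $L_J(\theta)$ does not depend on $N$. Thus
$$\mathbb E|\tilde L(\theta)-L_J(\theta)|=2\,\mathbb E\big(L_J(\theta)-\tilde L(\theta)\big)^+\to0 .$$

Weight the coupling by $L_J(\theta)\,d\theta$. This gives the pair model exactly, and the event model up to $o(1)$ in total variation. The scores remain close by uniform integrability. The two posteriors differ in $L^1$ by at most $2\int|\tilde L-L_J|\big/\int L_J$, whose weighted expectation tends to zero. ∎

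The best probability of estimating $\theta$ within a given radius is the expected largest posterior mass of a ball of that radius. It therefore suffices to prove the statements about estimation and search in the Gaussian and pair models. We then choose $N_0(T)$ so that the errors in Lemma 5 are below $1/T$.

## S.2 The likelihood is log-correlated

Let $d(\theta,\vartheta)$ be the largest integer $m\in[0,J]$ with $\|\theta-\vartheta\|_\infty\le2^{-m}$. Put
$$g=\frac{\beta\log2}{2\pi},\qquad h=p\log2 .$$
Then $g/2-h$ has the sign of $\beta-4\pi p$.

**Lemma 6.** *Fix $n$. In the Gaussian and pair models, uniformly over parameters $\theta,\theta_1,\dots,\theta_n$, levels $j_1,\dots,j_n$ and real exponents with $\|\gamma\|_1\le2$,*
$$\log\mathbb E_\theta\prod_{b=1}^nL_{j_b}(\theta_b)^{\gamma_b}=\frac g2\sum_{b,b'}\gamma_b\gamma_{b'}\min\{j_b,j_{b'},d(\theta_b,\theta_{b'})\}+g\sum_b\gamma_b\Big(\min\{j_b,d(\theta_b,\theta)\}-\frac{j_b}2\Big)+O(\|\gamma\|_1).$$

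*Proof.* Take $V=I$ in the Gaussian model, and define
$$\Gamma_\tau(\delta)=\int_{[0,1]^2}\varphi_{2\tau}(\tau V(y)\delta)\,dy=\frac1{4\pi\sigma^2\tau}\int_{[0,1]^2}e^{-\tau|V(y)\delta|^2/(4\sigma^2)}\,dy .$$
For bounded $x\ge0$ we have $\sum_{\tau\le T}\tau^{-1}e^{-x\tau}=\log\min\{T,1/x\}+O(1)$. Inserting a factor $1-\tau/T$ changes the sum by at most one. By (1), replacing $|V(y)\delta|$ by $|\delta|$ inside this logarithm costs $O(1)$ after integration over $y$. Hence
$$\sum_{\tau=1}^T\Gamma_\tau(\theta-\vartheta)=\frac{\log2}{2\pi\sigma^2}\,d(\theta,\vartheta)+O(1), \tag{S2}$$
$$C_{bb'}:=\lambda\sum_{\tau=1}^T(T-\tau)w_{j_b}(\tau)w_{j_{b'}}(\tau)\,\Gamma_\tau(\theta_b-\theta_{b'})=g\min\{j_b,j_{b'},d(\theta_b,\theta_{b'})\}+O(1).$$
Let the index $0$ stand for $(j_0,\theta_0)=(J,\theta)$. It remains to show that the logarithmic moment equals
$$\tfrac12\sum_{b,b'\ge1}\gamma_b\gamma_{b'}C_{bb'}+\sum_{b\ge1}\gamma_b\big(C_{b0}-\tfrac12C_{bb}\big)+O(\|\gamma\|_1). \tag{S3}$$

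*Pair model.* Write $\chi_b=\chi_{j_b,\theta_b}$. By the exponential formula for Poisson processes, the logarithmic moment is
$$\int\Big[(1+\chi_0)\Big(\prod_{b\ge1}(1+\chi_b)^{\gamma_b}-1\Big)-\sum_{b\ge1}\gamma_b\chi_b\Big]d\Lambda .$$
The functions $\chi_b$ are nonnegative and uniformly bounded. Expanding to second order leaves a remainder $O(\|\gamma\|_1\sum_{b\ge0}\chi_b^3)$. We have $\int\chi_b\chi_{b'}\,d\Lambda=C_{bb'}$ and $\int\chi_b^3\,d\Lambda\le C\lambda T\sum_\tau\tau^{-2}\le C$. This proves (S3).

*Gaussian model.* For $1\le\tau\le2T$ and $\|z\|_\infty\le2T$,
$$N^{-2}\sum_ke^{-ik\cdot z-\sigma^2\tau|k|^2}=\varphi_{2\tau}(z)+O(e^{-c\tau}). \tag{S4}$$
Indeed, extending the sum to all of $(2\pi/N)\mathbb Z^2$ costs $O(e^{-c\tau})$. Poisson summation then gives $\sum_{l\in\mathbb Z^2}\varphi_{2\tau}(z+Nl)$. The terms with $l\ne0$ total $O(e^{-c\tau})$, because $N\ge4T$.

Write $\Sigma_b=\Sigma_{j_b,\theta_b}$. By (S4) and $\lambda T=O(1)$,
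$$\tfrac12\operatorname{tr}\Sigma_b\Sigma_{b'}=C_{bb'}+O(1),\qquad\|\Sigma_b\|_F^2=O(J),\qquad\|\Sigma_b\|\le aT=O(T^{-1/2}).$$
Let $R_b=I-(I+\Sigma_b)^{-1}$ and $\bar R=\sum_{b\ge1}\gamma_bR_b$. The logarithmic moment is
$$-\tfrac12\log\det\big(I-(I+\Sigma_0)\bar R\big)+\tfrac12\sum_{b\ge1}\gamma_b\log\det(I-R_b).$$
When both logarithms are expanded, the terms in $\operatorname{tr}\bar R$ cancel. What remains is
$$\tfrac12\operatorname{tr}\Sigma_0\bar R+\tfrac14\operatorname{tr}\bar R^2-\tfrac14\sum_{b\ge1}\gamma_b\operatorname{tr}R_b^2+O(\|\gamma\|_1JT^{-1/2}).$$
Since $\|R_b-\Sigma_b\|_F\le\|\Sigma_b\|\|\Sigma_b\|_F$, we may replace $R_b$ by $\Sigma_b$ within the same error. This proves (S3). ∎

## S.3 Prediction gains

**Lemma 7.** *In the Gaussian and event models, uniformly in $1\le s\le T$,*
$$G_s/\lambda=\mathbb E\sum_{\tau=s}^{T+s-1}\Gamma_\tau(\theta-\theta')+O(e^{-cs})+o(1).$$
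*The same formula holds for $G_s^*$ with $\theta'$ replaced by $\theta$.*

*Proof for the Gaussian model.* Let $X_\theta=a(A_\theta^{T+s-1},\dots,A_\theta^s)$ and $f_\theta=X_\theta e^-$. Then $\|X_\theta\|^2\le a^2T$, and (S4) gives $\|X_\theta\|_F^2=O(\lambda J)$.

The oracle predicts $X_\theta(I+\Sigma_{J,\theta})^{-1}e^-$. Its mean squared distance from $f_\theta$ is $O(\lambda J/T)$, while $\mathbb E\|f_\theta\|^2=O(\lambda J)$. Conditional expectation is a contraction in $L^2$, so
$$G_s=\mathbb E\langle f_\theta,f_{\theta'}\rangle+o(\lambda),\qquad G_s^*=\mathbb E\|f_\theta\|^2+o(\lambda)=\mathbb E\|X_\theta\|_F^2+o(\lambda). \tag{S5}$$

Put $Y=\langle f_\theta,f_{\theta'}\rangle-\operatorname{tr}X_\theta X_{\theta'}^\top$. For fixed $\theta,\theta'$, this is a centred Gaussian quadratic form under $Q$. Its matrix has Frobenius norm at most $\omega=C\lambda\sqrt{J/T}$. Hence $\mathbb E_Q\exp(|Y|/(C\omega))\le2$.

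Let $Z=\int_\Theta L_J$. The true law of $(\theta,\theta',e^-)$ has density $L_J(\theta)L_J(\theta')/Z$ with respect to $d\theta\,d\theta'\,dQ$. Its relative entropy is $2\mathbb E\log L_J(\theta)-\mathbb E\log Z$. This is at most $CJ$, by Lemma 6, Jensen's inequality and $\mathbb E\log Z\ge0$.

The Donsker–Varadhan inequality now gives $\mathbb E|Y|\le C\omega J=o(\lambda)$. Evaluating the traces with (S4) finishes this case.

*Proof for the event model.* Fix $T$ and let $N\to\infty$. With $\tau=T+s-t$, define
$$f_\theta(u')=\mu\kappa\sum_{(t,u)\in e^-}\varphi_\tau\big(u'-u-\tau V(u/N)\theta\big).$$
Let $\Psi$ be the intensity of frame $T+s$ given $\theta$ and the groups from Lemma 5. We do not reveal which single events are noise. By Poisson marking, $\Psi$ is a sum of three kinds of terms.

- Noise and unseen features contribute $\mu(1+O(1/N))$.
- By (S1), each single event contributes its term of $f_\theta$, with an error of $L^2$ norm $O(\mu/N)$.
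- Each larger group contributes $r$ times a bounded probability density, which has $L^2$ norm $O(\mu)$.

The numbers of single events and of larger groups are Poisson, with means $O(N)$ and $O(1)$. The triangle inequality gives $\mathbb E\|\Psi-\mu-f_\theta\|^2=O(\mu^2)$.

Next expand $\mu^{-1}\langle f_\theta,f_{\theta'}\rangle$ as a double sum over events. The off-diagonal part is at most $C\mu\sum_{i\ne i'}e^{-c|u_i-u_{i'}|^2}$, which has mean $O(\mu)$. Up to a boundary error of mean $o(1)$, the diagonal part is
$$\mu\kappa^2\sum_{(t,u)\in e^-}\varphi_{2\tau}\big(\tau V(u/N)(\theta-\theta')\big).$$
By the law of large numbers, its difference from $\lambda\sum_{\tau=s}^{T+s-1}\Gamma_\tau(\theta-\theta')$ tends to zero in $L^1$. The summands are bounded and equicontinuous, so this remains true after taking the supremum over $\theta'$.

Finally, $G_s=\mu^{-1}\mathbb E\langle f_\theta,f_{\theta'}\rangle+o(1)$ and $G_s^*=\mu^{-1}\mathbb E\|f_\theta\|^2+o(1)$ as $N\to\infty$, by the contraction argument used for (S5). Enlarge $N_0(T)$ so that all these errors are below $\lambda/T$. ∎

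## S.4 Proofs of Theorems 1 and 2

Let $B_j$ be the level-$j$ cell containing $\theta$, with centre $c_j$ and score $S_j$. Let $D=d(\theta,\theta')$. We show that $S_j$ behaves like a random walk and that $D$ is close to the location of its maximum.

**The scores along the true path.** We have $d(\theta,c_j)\ge j$ and $d(c_i,c_j)\ge\min\{i,j\}$. Lemma 6 therefore gives
$$\log\mathbb E_\theta\, e^{\sum_b\gamma_bS_{j_b}}=\frac g2\sum_{b,b'}\gamma_b\gamma_{b'}\min\{j_b,j_{b'}\}+\Big(\frac g2-h\Big)\sum_b\gamma_bj_b+O(\|\gamma\|_1). \tag{S6}$$

For any $\vartheta$ and level $l$, let $m=\min\{l,d(\theta,\vartheta)\}$. Then $d(\vartheta,c_m)\ge m-1$. For $0\le\gamma\le1$, Lemma 6 with exponents $(\gamma,-\gamma)$ gives
$$\mathbb E_\theta\big(L_l(\vartheta)/L_m(c_m)\big)^\gamma\le Ce^{-\gamma(1-\gamma)g(l-m)/2}. \tag{S7}$$

**A factorization of the posterior.** With $Z=\int_\Theta L_J$, define
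$$U_m=e^{-S_m}\int_{d(\theta,\vartheta)=m}L_J(\vartheta)\,d\vartheta,\qquad U_i'=e^{S_i}/Z .$$
For all levels $i$ and $m$,
$$q_m:=\mathbb P(D=m\mid\theta,\text{data})=U_m\,U_i'\,e^{S_m-S_i}. \tag{S8}$$
The region of integration has volume at most $2^pe^{-hm}$. Thus (S7) with $\gamma=1$ gives $\mathbb EU_m\le C$. Summing over cells of level $i$ gives
$$\mathbb EU_i'=\sum_B\mathbb E_Q\Big[e^{S(B)}\,\frac{\int_BL_J}{Z}\Big]\le\sum_B\mathbb E_Q\,e^{S(B)}=1 .$$

**Away from the threshold.** For small $\epsilon>0$, use $q_m\le q_m^\epsilon$ and apply Hölder's inequality to (S8), with exponents $1/\epsilon$, $1/\epsilon$ and $1/(1-2\epsilon)$. With $\gamma=\epsilon/(1-2\epsilon)$, equation (S6) yields
$$\mathbb P(D=m)\le C\exp\Big((1-2\epsilon)\Big[\tfrac12g\gamma^2|m-i|+\gamma\big(\tfrac g2-h\big)(m-i)\Big]\Big).$$
Choose $i=0$ below the threshold and $i=J$ above it. For small enough $\epsilon$,
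$$\mathbb P(D=m)\le\begin{cases}Ce^{-cm},&\beta_\infty<4\pi p,\\ Ce^{-c(J-m)},&\beta_\infty>4\pi p.\end{cases} \tag{S9}$$

For any estimator and $\varepsilon\ge T^{-1/2}$, conditional independence and Jensen's inequality give
$$\mathbb P(|\hat\theta-\theta|\le\varepsilon)^2\le\mathbb P(|\theta-\theta'|\le2\varepsilon)\le\mathbb P\big(D\ge\log_2(1/\varepsilon)-2\big).$$
This proves the estimation bound in Theorem 1(a). The bound in (b) follows from $|\theta-\theta'|\le\sqrt p\,2^{-D}$.

For optimality of the rate, (S7) gives $\mathbb E_\theta[L_J(\theta)/L_J(c_J)]\le C$. By Cauchy–Schwarz, $\mathbb P_\theta(E)\le C\,\mathbb P_{c_J}(E)^{1/2}$ for every event $E$. Take $E=\{|\hat\theta-\theta|\le\varepsilon2^{-J}\}$ and average over $\theta$ in each cell of level $J$. A ball of this radius covers a fraction $O(\varepsilon^p)$ of the cell, so the success probability is at most $C\varepsilon^{p/2}$.

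**The critical window.** The hypothesis of Theorem 2 says that $(g/2-h)\sqrt{J/g}\to x$. Consider the linearly interpolated process $\alpha\mapsto S_{\alpha J}/\sqrt{gJ}$. By (S6), its finite-dimensional moment generating functions converge to those of Brownian motion with drift $x$. Taking exponents $\pm|i-j|^{-1/2}$ in (S6) shows that $\mathbb E(S_i-S_j)^4\le C|i-j|^2$. Kolmogorov's tightness criterion then gives convergence in law in $C[0,1]$.

Let $j^*$ maximize $S_j$. By Markov's inequality, all $U_m$ and $U_i'$ are at most $J^2$ with probability $1-O(1/J)$. On this event, (S8) with $i=j^*$ gives
$$\sum_{m:\ S_m\le S_{j^*}-6\log J}q_m\le(J+1)J^{-2}.$$
Thus $S_D\ge S_{j^*}-6\log J$ with probability tending to one.

The limiting process has a unique maximizer, whose law has no atoms. For $x=0$ this is classical and the law is Lévy's arcsine law. The Cameron–Martin theorem extends both properties to every $x$. In any joint subsequential limit, both $D/J$ and $j^*/J$ are maximizers. Therefore
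$$D/J\Rightarrow\mathcal A_x,\qquad(D-j^*)/J\to0\ \text{ in probability}. \tag{S10}$$
In particular, the estimator $\theta'$ attains the limit in Theorem 2.

For the converse, let $\varepsilon=T^{-\alpha/2}$ and fix $\omega>0$. Let $Y$ be the posterior mass of the ball of radius $2\varepsilon$ around $\theta$. By (S10),
$$\mathbb E\big[Y\,\mathbf 1\{j^*<(\alpha-\omega)J\}\big]\to0 .$$
Given an estimator, let $\hat Y$ be the posterior mass of the ball of radius $\varepsilon$ around $\hat\theta$. The probability that the estimator succeeds while $\hat Y\le\omega$ is at most $\omega$. Whenever it succeeds, $Y\ge\hat Y$. Hence, uniformly over estimators,
$$\mathbb P(|\hat\theta-\theta|\le\varepsilon)\le\omega+\mathbb P(Y>\omega)\le\omega+\mathbb P(\mathcal A_x\ge\alpha-\omega)+o(1).$$
Now let $\omega\to0$.

**The efficiencies.** Lemma 7 and (S2) give
$$\eta_1=\mathbb ED/J+O(1/J).$$
All claims about $\eta_1$ follow from (S9) and (S10).

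For the full window, put $\bar\Gamma(\delta)=T^{-1}\sum_{\tau<2T}\min\{\tau,2T-\tau\}\,\Gamma_\tau(\delta)$. Summing Lemma 7 over $s$ gives
$$\eta_T=\frac{\mathbb E\bar\Gamma(\theta-\theta')+o(1)}{\bar\Gamma(0)+o(1)},\qquad c\le\bar\Gamma(0)\le C .$$
If $\sqrt T|\delta|\le M$, then $\bar\Gamma(\delta)$ is at least a positive constant depending on $M$. Together with (S9), this gives $\eta_T\ge c$ above the threshold.

In the other direction,
$$\bar\Gamma(\delta)\le C\int_{[0,1]^2}\min\big\{1,(T|V(y)\delta|^2)^{-1}\big\}\,dy .$$
By (1) and Markov's inequality, this tends to zero uniformly as $\sqrt T|\delta|\to\infty$. Below the threshold and in the critical window, $J-D\to\infty$ in probability. Hence $\eta_T\to0$ in both cases. ∎

## S.5 Proof of Theorem 3

**The future window.** Let $\hat\xi=\mathbb E[\xi_T\mid e^-,\theta]$, so that the oracle predicts $A_\theta^s\hat\xi$. Let $(\theta'',\hat\xi'')$ be a conditionally independent copy of $(\theta,\hat\xi)$ given $F$. Note that $\theta''$ can be sampled from $F$ alone.

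Put $\Phi_k(\delta)=\sum_{s=1}^Te^{-s(\sigma^2|k|^2+ik\cdot\delta)}$. In the unitary Fourier basis, the total gain of $F$ is
$$\mathbb E\sum_k\hat\xi(k)\overline{\hat\xi''(k)}\,\Phi_k(\theta-\theta'')\le\Big(\mathbb E\sum_k|\hat\xi(k)|^4\Big)^{1/2}\Big(\mathbb E\sum_k|\Phi_k(\theta-\theta'')|^2\Big)^{1/2},$$
by Hölder's inequality.

Given $\theta$, the coefficient $\hat\xi(k)$ is a centred Gaussian with variance at most $a^2\sum_{\tau=0}^{T-1}e^{-\sigma^2\tau|k|^2}$. By (S4),
$$\mathbb E\sum_k|\hat\xi(k)|^4\le Ca^4N^2\sum_{0\le\tau,\tau'<T}(1+\tau+\tau')^{-1}\le Ca^4N^2T .$$
Again by (S4),
$$\sum_k|\Phi_k(\delta)|^2=N^2\sum_{s,s'\le T}\varphi_{2(s+s')}\big((s-s')\delta\big)+O(N^2).$$
The terms of the double sum with $s+s'=\tau$ total at most $C\min\{1,(\sqrt\tau|\delta|)^{-1}\}$. The right side is therefore at most $CN^2T\min\{1,(\sqrt T|\delta|)^{-1}\}$.

The oracle's total gain is at least $c\lambda T$. Combining these bounds, for any $M>0$,
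$$\eta^2\le C\,\mathbb E\min\big\{1,(\sqrt T|\theta-\theta''|)^{-1}\big\}\le C\,\mathbb P\big(|\theta-\theta''|\le MT^{-1/2}\big)+C/M .$$
Taking $M=2C/\eta^2$ proves (a).

**The next frame.** Let $f_\vartheta=a\sum_{\tau=1}^TA_\vartheta^\tau e_{T+1-\tau}$, as in Sec. S.3, and set $F=f_{\theta'}$. The pairs $(\theta',e^-)$ and $(\theta,e^-)$ have the same law. By the estimates leading to (S5), using $F$ itself as the prediction gains
$$2\,\mathbb E\langle F,e_{T+1}\rangle-\mathbb E\|F\|^2=2G_1-G_1^*+o(\lambda).$$
Theorem 1(b) gives $\eta_1(F)\to1$.

Extend the model to all velocities in $\mathbb R^2$. Consider the orthogonal map that multiplies mode $k$ of frame $t$ by $e^{-ik\cdot v(t-T-1)}$. It preserves $Q$ and sends $\mathbb P_\theta$ to $\mathbb P_{\theta+v}$. On the transformed data, $L_J(\vartheta+v)$ and $f_{\vartheta+v}$ equal the original $L_J(\vartheta)$ and $f_\vartheta$.

Draw $\tilde\theta$ with density proportional to $L_J$ on the square $\theta+[-T^{-1/4},T^{-1/4}]^2$. By the symmetry above, $f_{\tilde\theta}$ is independent of $\theta$. With probability tending to one, this square lies inside $\Theta$ and, by Theorem 1(b), contains $\theta'$. We can therefore couple $\tilde\theta$ and $\theta'$ to agree with probability $1-o(1)$. This proves (b). ∎

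## S.6 Proof of Theorem 4

For a cell $B$ of level $l(B)$, put $m(B)=\min\{l(B),d(\theta,c_B)\}$. We use three properties, each of which holds with probability $1-O(1/J)$.

**Few wrong cells score well.** Fix $\gamma$ with $4\pi p/\beta_\infty<\gamma<1$. At most $Ce^{h(l-m)}$ cells have $l(B)=l$ and $m(B)=m$. By (S7), the sum of $\mathbb E_\theta e^{\gamma(S(B)-S_m)}$ over these cells is at most
$$Ce^{(1-\gamma)(h-\gamma g/2)(l-m)}\le Ce^{-2c(l-m)} .$$
Summing over $l$ and $m$ and applying Markov's inequality gives
$$\sum_B\exp\big(\gamma[S(B)-S_{m(B)}]+c\,[l(B)-m(B)]\big)\le J^2 . \tag{S11}$$

**The truth avoids cell boundaries.** For every $i$, the distance in $\|\cdot\|_\infty$ from $\theta$ to the boundary of $B_i$ exceeds $2^{-i}/J^2$. This follows from a union bound, since $\theta$ is uniform.

**The true scores never fall far.** For all levels with $m\le i+2\log_2J$,
$$S_i\ge S_m-C\log J. \tag{S12}$$
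To see this, let $\gamma_0=1-2h/g$, which is positive and bounded away from zero. By (S6), $\mathbb Ee^{\gamma_0(S_m-S_i)}$ is at most $C$ when $m\le i$, and at most $J^{C}$ when $i<m\le i+2\log_2J$. Markov's inequality and a union bound give (S12) with a larger constant.

**Conclusion.** Suppose all three properties hold and the search selects $B$. The current partition contains some true cell $B_i$, so $S(B)\ge S_i$. If $B=B_i$, then $m(B)=i$. Otherwise $c_B\notin B_i$, and the second property gives $m(B)\le i+2\log_2J$.

In both cases (S12) gives $S(B)\ge S_{m(B)}-C\log J$. Substituting into (S11),
$$\sum_{B\text{ selected}}e^{c\,[l(B)-m(B)]}\le J^C .$$
Hence at most $J^C$ cells are selected, and each selection requires at most $2^p$ new scores. The last selected cell has level $J$, so $J-m(B)\le C\log J$. Its centre is within $\sqrt p\,2^{-m(B)}\le(\log T)^CT^{-1/2}$ of $\theta$.

Changing every score by $o(1)$ affects (S11) and (S12) only through constant factors. Lemma 5 therefore transfers the conclusion to the event model. ∎
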